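# EXACT WORST-CASE GUARANTEES FOR STOCHASTIC UPDATE RULES OVER ENTIRE TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An update rule is run for $N$ steps on unbiased gradient observations of bounded variance. What is its exact worst-case performance over all objectives and all noise distributions? Without noise, the answer is the value of a small semidefinite program. With noise, existing programs either give upper bounds or grow exponentially with $N$. We show that a semidefinite program with $O(N^3)$ variables and constraints gives the exact answer for linear rules, including SGD, momentum and accelerated methods with arbitrary step sizes. The result covers smooth nonconvex, convex and strongly convex objectives. The program compares two runs that share their first observations and then separate, and every valid guarantee can be proved by such comparisons. We also show that noiseless guarantees keep their constants under noise, at an additive cost proportional to the variance. For the optimized gradient method we obtain the stochastic worst case in closed form, and prove that the inequalities along a single run overestimate it by a factor of order at least $N$.

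## 1 INTRODUCTION

To optimize an update rule, one must be able to compute what the rule guarantees. Anonymous (2026) does this for one stochastic step. That paper matches a quadratic certificate with a least-favorable observation law, and leaves optimality over a trajectory open. Several steps are harder because the noise generates a tree of possible trajectories, and a single objective must fit all of its branches. This raises the question studied here: *can the worst case over all objectives and all bounded-variance noise be computed exactly without enumerating that tree?*

We answer it affirmatively for rules that are linear in the observations. Consider two runs that receive the same first $k$ observations and then continue independently. Smoothness relates every iterate of one run to every iterate of the other. Taking expectations gives $O(N^3)$ linear inequalities on $N+1$ positive semidefinite matrices. Our main theorem states that these necessary conditions are also sufficient, up to closure. From any strictly feasible solution we build an objective and a noise distribution that reproduce it on every sample path.

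The theorem is the stochastic counterpart of the exact performance estimation theorem of Taylor et al. (2017). Its dual form describes all valid guarantees and makes the design of an optimal linear rule a finite-dimensional problem. The construction also shows that bounded noise depending only on the current point is as harmful as heavy-tailed noise depending on the whole history.

The second run cannot be omitted. For the optimized gradient method of Kim & Fessler (2016), we show that noise of variance $\sigma^2$ adds exactly $(4/3+o(1))N\sigma^2/L$ to the worst-case error. The inequalities along one run cannot prove any bound smaller than order $N^2\sigma^2/L$.

## 2 RELATED WORK

**Exact analysis of noiseless methods.** Drori & Teboulle (2014) introduced performance estimation, which expresses a worst-case guarantee as a semidefinite program (SDP). Taylor et al. (2017) made it exact through interpolation conditions. Drori & Shamir (2020) and Rotaru et al. (2022) treated the interpolation of nonconvex functions with a prescribed minimum. Lemma A.1 restates these interpolation results. The optimized gradient method came from this approach, and is minimax optimal without noise (Drori, 2017).

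**Performance estimation under noise.** Taylor & Bach (2019) and Hu et al. (2021) obtain upper bounds by searching for one-step potential functions. The closest work is Rubbens et al. (2025), who describe the noise through its mean and variance. They give relaxations whose matrix order is linear in $N$, which are numerically tight on many problems, and programs of exponential size that follow the individual noise realizations. Grimmer & Shen (2026) find the exact worst case of SGD on smooth convex functions for step sizes up to $1.5/L$. To our knowledge, no formulation for general linear rules was known to be both exact and of polynomial size.

**Coupled runs and orthogonal trees.** Comparing two runs of SGD is the basis of stability analysis (Hardt et al., 2016). Drori & Shamir (2020) place successive noise vectors in orthogonal directions to obtain hard instances. Trees with orthogonal increments, whose inner products depend only on the branching time, come from spin glass theory (Subag, 2021; Huang & Sellke, 2022). We borrow that geometry to prove that comparisons between two runs capture all the constraints on a stochastic trajectory.

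## 3 THE WORST-CASE PROBLEM FOR A TRAJECTORY

We first specify the objectives, and then the rules, the noise and the loss.

### 3.1 Objectives and the interpolation inequality

Fix $L>0$ and $\ell<L$, and put $\kappa=L-\ell$. Let $\mathcal C_{\ell,L}$ consist of the differentiable functions $f:\mathbb R^d\to\mathbb R$ for which $f-\frac\ell2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex, with $\|\cdot\|$ the Euclidean norm. The choices $\ell=-L$, $\ell=0$ and $\ell>0$ give the smooth nonconvex, convex and strongly convex classes. We assume that $f$ has a global minimizer $x_*$, and normalize $x_*=0$ and $f(x_*)=0$. Appendix A.4 treats nonconvex objectives that are only bounded below.

For a point $x$ with gradient $g$ and value $f$, define

$$p=g-\ell x,\qquad u=x-\frac p\kappa,\qquad c=f-\frac\ell2\|x\|^2-\frac{\|p\|^2}{2\kappa}.\tag{1}$$

Any two points, labeled $i$ and $j$, satisfy

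$$c_i-c_j-\langle p_j,u_i-u_j\rangle\ge0,\qquad f_i\ge\frac{\|g_i\|^2}{2L}.\tag{2}$$

We call the first expression the *slack* of the pair. Conversely, finite data that include the minimizer and satisfy (2) come from a nonnegative function in $\mathcal C_{\ell,L}$ (Lemma A.1).

### 3.2 Rules, observations and the worst-case model

A *linear rule* has the form

$$x_t=x_0-\sum_{s<t}h_{ts}G_s,\qquad 1\le t\le N,$$

with fixed real coefficients and $h_{t,t-1}\ne0$. The initial point is deterministic and satisfies $a\|x_0\|^2+bf(x_0)\le1$, where $a,b\ge0$ are given.

Write $g_t=\nabla f(x_t)$ and $G_t=g_t+\xi_t$, and let $\mathcal F_t$ be generated by $G_0,\dots,G_{t-1}$. For given $\sigma>0$ and $\alpha,\beta\ge0$, the noise satisfies

$$\mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad \mathbb E[\|\xi_t\|^2\mid\mathcal F_t]\le\sigma^2+\alpha\|g_t\|^2+\beta f(x_t).\tag{3}$$

Bounded variance is the case $\alpha=\beta=0$. The other terms allow the variance growth considered by Khaled & Richtárik (2023).

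The *record* of a run is $Z=(f(x_t),\|g_t\|^2,\|x_t\|^2)_{t=0}^N$. A *loss* is a continuous concave function $\Psi$ on $[0,\infty)^{3N+3}$. Examples are $f(x_N)$, $\|x_N\|^2$, $\min_t\|g_t\|$, and the average gradient norm used by Anonymous (2026). The worst-case guarantee of the rule is

$$W=\sup\ \mathbb E\,\Psi(Z).\tag{4}$$

The supremum is over all dimensions, objectives, initial points and noise distributions allowed above. In particular, the objective is fixed before any noise is drawn.

## 4 EXACT GUARANTEES FOR LINEAR RULES

We now reduce (4) to a finite convex program and describe its dual. Appendices A and B contain the proofs.

### 4.1 Which moments can a trajectory have?

Each vector $v$ that we need is a linear combination of $x_0,g_0,\dots,g_N,\xi_0,\dots,\xi_{N-1}$. We write $\mathbf v\in\mathbb R^{2N+2}$ for its coefficient vector. Thus $\mathbf x_0,\mathbf g_t,\boldsymbol\xi_t$ form the standard basis, and

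$$\mathbf x_t=\mathbf x_0-\sum_{s<t}h_{ts}(\mathbf g_s+\boldsymbol\xi_s).$$

The vectors $\mathbf p_t,\mathbf u_t$ are defined by (1). All quantities with index $*$ are zero.

Decompose each random vector according to when it is revealed:

$$D_0v=\mathbb Ev,\qquad D_kv=\mathbb E[v\mid\mathcal F_k]-\mathbb E[v\mid\mathcal F_{k-1}]\quad(1\le k\le N).$$

Our variables are the numbers $F_t=\mathbb Ef(x_t)$ and the positive semidefinite matrices $K_0,\dots,K_N$ given by $\mathbf v^\top K_k\mathbf w=\mathbb E\langle D_kv,D_kw\rangle$. Causality and unbiasedness give

$$K_k\mathbf x_0=0\ \ (k\ge1),\qquad K_k\mathbf g_t=0\ \ (k>t),\qquad K_k\boldsymbol\xi_t=0\ \ (k\ne t+1).\tag{5}$$

Hence $K_k$ is supported on a principal block of order $N-k+2$. Define

$$[\mathbf v,\mathbf w]_k=\mathbf v^\top(K_0+\dots+K_k)\mathbf w,\qquad[\mathbf v]=[\mathbf v,\mathbf v]_N,\qquad C_i=F_i-\frac\ell2[\mathbf x_i]-\frac{[\mathbf p_i]}{2\kappa}.$$

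Take a second run, marked by primes, that shares the first $k$ observations and then continues independently. Then $\mathbb E\langle v,w'\rangle=[\mathbf v,\mathbf w]_k$. Both runs use the same objective, so (2) applies to $x_i'$ and $x_j$. Its expectation is

$$Q_{ij}^k:=C_i-C_j+[\mathbf p_j,\mathbf u_j]_N-[\mathbf p_j,\mathbf u_i]_k\ge0\tag{6}$$

for all $i,j\in\{*,0,\dots,N\}$ and $0\le k\le N$. The case $k=N$ gives the usual inequalities along one run. The remaining assumptions give

$$F_t\ge\frac{[\mathbf g_t]}{2L},\qquad[\boldsymbol\xi_t]\le\sigma^2+\alpha[\mathbf g_t]+\beta F_t,\qquad a[\mathbf x_0]+bF_0\le1.\tag{7}$$

Let $\mathcal S$ be the set of all $(F,K)$ with $K_0,\dots,K_N\succeq0$ that satisfy (5)–(7), and put $Z(F,K)=(F_t,[\mathbf g_t],[\mathbf x_t])_{t=0}^N$. Under (5), $Q_{**}^k$ and $Q_{ii}^k$ with $i\le k$ vanish identically. We call these inequalities *trivial*, and call a point of $\mathcal S$ *strict* if every other inequality in (6)–(7) is strict.

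Jensen's inequality shows that $W\le\sup_{\mathcal S}\Psi(Z(F,K))$. For the converse, take a tree in which each node has $B$ children. We place a copy of the vectors with Gram matrix $K_k$ at each node of depth $k$. Copies at sibling nodes are arranged as a regular simplex, which makes the noise unbiased, and all other copies are orthogonal. Two paths that separate after $k$ steps then have inner products $[\cdot,\cdot]_k+O(1/B)$. The exponentially many interpolation inequalities on the tree therefore reduce to (6).

**Theorem 1 (Exact trajectory guarantee).** *For every linear rule and every loss,*

$$W=\sup_{(F,K)\in\mathcal S}\Psi(Z(F,K)).\tag{8}$$

*Strict points are dense in $\mathcal S$. For each strict point there is an admissible instance in which the law of $G_t$ has finite support and depends only on $x_t$, and in which $f(x_t)=F_t$ and $\|v\|^2=[\mathbf v]$ on every sample path, for all $t$ and $\mathbf v$.*

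Appendix A proves the theorem.

The set $\mathcal S$ is described by $N+1$ semidefinite blocks of order at most $N+2$ and by $O(N^3)$ linear inequalities. For each loss listed in Section 3.2, (8) is an SDP of this size.

### 4.2 The structure of all valid guarantees

List the nontrivial inequalities of (6)–(7) as $S_1,\dots,S_M\ge0$. A convergence proof may add nonnegative multiples of them and discard expected squares, which have the form $\operatorname{tr}(Y_kK_k)$ with $Y_k\succeq0$. Since (8) is exact and strict points exist, no other kind of step is ever needed.

**Theorem 2 (Characterization of all guarantees).** *Let $\Psi$ be affine. Then $W\le\tau$ if and only if there are numbers $\lambda_0,\dots,\lambda_M\ge0$ and matrices $Y_0,\dots,Y_N\succeq0$ such that*

$$\tau-\Psi(Z(F,K))=\lambda_0+\sum_{n=1}^M\lambda_nS_n(F,K)+\sum_{k=0}^N\operatorname{tr}(Y_kK_k)\tag{9}$$

*for all $F$ and all symmetric matrices $K_k$ satisfying (5).*

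The proof is in Appendix B.1.

The coefficients in (9) are polynomials in $(h,\lambda,Y,\tau)$. Minimizing $\tau$ over these $O(N^3)$ unknowns is therefore an exact formulation of trajectory-optimal design among linear rules.

### 4.3 Consequences of the least-favorable instances

**Tails and memory of the noise.** Let $\alpha=\beta=0$. The upper bound in Theorem 1 uses only conditional unbiasedness and the unconditional bound $\mathbb E\|\xi_t\|^2\le\sigma^2$. The matching instances have $\|\xi_t\|\le\sigma$ surely and no dependence on the past beyond $x_t$. Every noise model between these two extremes thus has the same worst case.

**Clipped rules.** The rule $\operatorname{clip}_r(\eta G)$ of Anonymous (2026) agrees with SGD of step size $\eta$ while $\|G\|\le r/\eta$. Any strict point of the SGD program with $[\mathbf g_t+\boldsymbol\xi_t]\le r^2/\eta^2$ for all $t$ therefore gives a lower bound for the clipped rule. This lower bound holds on every sample path.

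**Choice of the output.** A standard output is $x_J$ for an independent random index $J$. One might hope to do better by selecting the best iterate after the run. In the worst case, this does not help even when the true gradient norms are available.

**Corollary 3 (A random index is optimal).** *For every linear rule there is a distribution on $\{0,\dots,N\}$ such that an independent index $J$ with this distribution satisfies*

$$\sup\ \mathbb E\|\nabla f(x_J)\|=\sup\ \mathbb E\min_{0\le t\le N}\|\nabla f(x_t)\|,$$

*where both suprema range over the instances in (4).*

See Appendix B.2 for the proof.

## 5 FROM NOISELESS TO STOCHASTIC GUARANTEES

This section studies how a guarantee changes when noise is introduced. Throughout, $\alpha=\beta=0$.

### 5.1 Noiseless constants are preserved

Bounding the inner products between noise and later gradients by Cauchy–Schwarz gives an error of order $\sigma$. Absorbing that error by Young's inequality generally worsens the noiseless constant. Two independent runs show that the random part of each gradient has size $O(\sigma)$, so these inner products have expectation $O(\sigma^2)$.

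**Theorem 4 (Additive cost of noise).** *Let $\Psi$ be linear. Suppose a linear rule satisfies $\Psi(Z)\le\tau\,(a\|x_0\|^2+bf(x_0))$ on all noiseless runs, in every dimension. Then there is a constant $\Gamma$, independent of $d$, $f$, $x_0$, $\sigma$ and the noise distribution, such that (3) implies*

$$\mathbb E\Psi(Z)\le\tau\,(a\|x_0\|^2+bf(x_0))+\Gamma\sigma^2.$$

The proof is in Appendix B.3.

### 5.2 The exact guarantee of the optimized gradient method

Take $\ell=0$, $\|x_0\|\le R$ and $\Psi=f(x_N)$. Define positive numbers by $\theta_0=1$, $\theta_t^2-\theta_t=\theta_{t-1}^2$ for $1\le t<N$, and $\theta_N^2-\theta_N=2\theta_{N-1}^2$. The optimized gradient method (OGM) starts from $z_0=x_0$ and sets

$$z_{t+1}=z_t-\frac{2\theta_t}LG_t,\qquad x_{t+1}=\Big(1-\frac1{\theta_{t+1}}\Big)\Big(x_t-\frac{G_t}L\Big)+\frac{z_{t+1}}{\theta_{t+1}}.\tag{10}$$

It is a linear rule with $h_{t,t-1}=\eta_t/L$, where $\eta_t=1+(2\theta_{t-1}-1)/\theta_t$.

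Noise introduces the term $-\mathbb E\langle g_t,\xi_{t-1}\rangle$ into the usual potential argument, which has no spare negative square to absorb it. The inequality $Q_{tt}^{t-1}\ge0$ compares two runs that differ only in their latest observation. It bounds this term by $\eta_t\sigma^2$, and the resulting guarantee is exact.

**Theorem 5 (Exact worst case of OGM under noise).** *For all $N\ge1$ and $L,R,\sigma>0$,*

$$W=\frac{LR^2}{2\theta_N^2}+\frac{\sigma^2}{2L\theta_N^2}\Big(\theta_N^2\eta_N^2+4\sum_{t=1}^{N-1}\theta_{t-1}^2(1+\eta_t)\Big).\tag{11}$$

Appendix C proves this formula. Since $\theta_t\sim t/2$ for $t<N$, $\eta_t\to3$ and $2\theta_N^2\sim N^2$, its second term is $(4/3+o(1))N\sigma^2/L$.

### 5.3 One run does not determine the rate

Let $W_{\rm one}$ be the value of (8) when (6) is imposed only for $k=N$. Consider any proof that combines the moment assumptions, nonnegativity of squares, and (2) at the points $x_*,x_0,\dots,x_N$ of a single run. Such a proof cannot give a bound below $W_{\rm one}$.

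This relaxation lets the objective depend on the realized noise. The adversary can then point each gradient against the preceding noise vector and cancel the resulting momentum one step later. Repeating this makes the gradient norm grow linearly in time.

**Theorem 6 (A gap in the rate).** *For OGM and every $N\ge3$,*

$$W_{\rm one}\ge\frac{N^2\sigma^2}{20000\,L}.$$

*Hence $W_{\rm one}/W=\Omega(N)$ for fixed $L,R,\sigma$.*

The construction is in Appendix D.

## 6 CONCLUSION AND LIMITATIONS

Under a variance bound, the worst case of a linear rule over an entire trajectory is the value of a convex program of cubic size. Comparisons between two runs prove every valid affine guarantee. Comparisons within one run can give the wrong rate.

We have not solved trajectory design over all measurable rules. For clipped rules the program gives lower bounds only, and for linear rules the design problem is exact but nonconvex in $h$. The worst case is taken over all dimensions, and our instances have dimension exponential in $N$. Further structure, such as Gaussian noise or smoothness of individual samples, may permit smaller guarantees.

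## A PROOF OF THE EXACT TRAJECTORY GUARANTEE

### A.1 Interpolation

The following lemma is known (see Section 2). We prove it in the form needed here.

**Lemma A.1.** *Let $(x_i,g_i,f_i)$ be a finite family containing $(0,0,0)$. There is a nonnegative $f\in\mathcal C_{\ell,L}$ with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$ if and only if (2) holds for all $i,j$.*

*Proof.* Suppose $f$ exists. Then $\phi=f-\frac\ell2\|\cdot\|^2$ is convex with a $\kappa$-Lipschitz gradient, so

$$\phi(x_i)\ge\phi(x_j)+\langle p_j,x_i-x_j\rangle+\frac{\|p_i-p_j\|^2}{2\kappa}.$$

The difference between the two sides is the slack in (2). Also, $0\le f(x_i-g_i/L)\le f_i-\|g_i\|^2/(2L)$.

Conversely, assume (2). Define the closed convex function

$$\chi(u)=\min\Big\{\sum_i\pi_ic_i:\ \pi\text{ is a probability vector},\ \sum_i\pi_iu_i=u\Big\},$$

with value $+\infty$ when no such $\pi$ exists. By (2), $\chi\ge c_j+\langle p_j,\cdot-u_j\rangle$. Since $\chi(u_j)\le c_j$, we have $\chi(u_j)=c_j$ and $p_j\in\partial\chi(u_j)$.

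The Moreau envelope $\phi(x)=\min_u\{\chi(u)+\frac\kappa2\|x-u\|^2\}$ is convex with a $\kappa$-Lipschitz gradient. At $x_j=u_j+p_j/\kappa$ the minimizer is $u_j$. Hence $\phi(x_j)=c_j+\|p_j\|^2/(2\kappa)$ and $\nabla\phi(x_j)=p_j$. Thus $f=\phi+\frac\ell2\|\cdot\|^2$ lies in $\mathcal C_{\ell,L}$ and interpolates the data.

If $\ell\ge0$, then $f$ is convex with $f(0)=0$ and $\nabla f(0)=0$, so $f\ge0$. If $\ell<0$, minimizing first over $x$ gives

$$\min f=\min_\pi\Big\{\sum_i\pi_ic_i+\frac{\kappa\ell}{2L}\Big\|\sum_i\pi_iu_i\Big\|^2\Big\}.$$

The expression is concave in $\pi$, so its minimum occurs at a vertex $i$. There it equals the minimum over $x$ of

$$c_i+\frac\kappa2\|x-u_i\|^2+\frac\ell2\|x\|^2=f_i+\langle g_i,x-x_i\rangle+\frac L2\|x-x_i\|^2,$$

which is $f_i-\|g_i\|^2/(2L)\ge0$. □

### A.2 The upper bound and a strict point

Consider an admissible instance. The gradient grows at most linearly and $f$ at most quadratically. By (3) and induction, every vector in the run is square integrable.

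The vectors $x_t$ and $g_t$ are $\mathcal F_t$-measurable. The vector $\xi_t$ is $\mathcal F_{t+1}$-measurable and has conditional mean zero given $\mathcal F_t$. This proves (5). Orthogonality of martingale increments gives

$$[\mathbf v,\mathbf w]_k=\mathbb E\big\langle\mathbb E[v\mid\mathcal F_k],\mathbb E[w\mid\mathcal F_k]\big\rangle.$$

In particular $[\mathbf v]=\mathbb E\|v\|^2$, and (7) follows.

Given $G_0,\dots,G_{k-1}$, draw two independent continuations from the conditional law of the remaining observations. Each run has the original distribution, and conditional independence gives $\mathbb E\langle p_j,u_i'\rangle=[\mathbf p_j,\mathbf u_i]_k$. So $Q_{ij}^k$ is the expected slack of $(x_i',x_j)$, which proves (6). Therefore $(F,K)\in\mathcal S$, and Jensen's inequality gives $\mathbb E\Psi(Z)\le\Psi(Z(F,K))$.

**Lemma A.2.** *Strict points are dense in $\mathcal S$.*

*Proof.* Choose $\nu$ with $\max\{\ell,0\}<\nu<L$, and let $f=\frac\nu2\|\cdot\|^2$ on a space with orthonormal basis $e_0,\dots,e_N$. Take $x_0=\epsilon e_N$ with $\epsilon>0$ small, and $\xi_t=\pm\frac\sigma2e_t$ with independent fair signs. The slack of a pair $(x',x)$ is

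$$\frac{(\nu-\ell)(L-\nu)}{2\kappa}\|x'-x\|^2.\tag{A.1}$$

For $t\ge1$, the component of $x_t$ along $e_{t-1}$ is $-h_{t,t-1}\xi_{t-1}\ne0$. The minimizer and all earlier iterates of either run have no such component. Together with $x_0\ne0$, this gives $x_i'\ne x_j$ whenever $i\ne j$. If $i=j>k$, the runs draw $\xi_{i-1}$ independently, so $x_i'\ne x_i$ with positive probability. Hence every nontrivial $Q_{ij}^k$ is positive.

The inequalities (7) are strict because $\nu<L$, $x_t\ne0$, $\|\xi_t\|<\sigma$ and $\epsilon$ is small. Thus a strict point exists. Mixing any point of $\mathcal S$ with an arbitrarily small amount of it gives a strict point. □

### A.3 A matching least-favorable instance

Fix a strict point $(F,K)$ and factor $K_k=A_k^\top A_k$. The relations (5) also hold with $A_k$ in place of $K_k$. Consequently, $A_k\mathbf x_t=A_k\mathbf g_t=0$ for $k>t$.

**The tree.** Let $B\ge2$. The nodes are the words of length at most $N$ over $\{1,\dots,B\}$. Assign a unit vector $e_\varnothing$ to the empty word. For each word $w$ of length less than $N$, assign to its children unit vectors satisfying

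$$\sum_{y=1}^Be_{wy}=0,\qquad\langle e_{wy},e_{wy'}\rangle=-\frac1{B-1}\quad(y\ne y').$$

Place these simplices in mutually orthogonal subspaces, all orthogonal to $e_\varnothing$.

For a word $\omega$ of length $N$, let $\omega|k$ be its prefix of length $k$. Define the linear map

$$J_\omega\mathbf v=\sum_{k=0}^N(A_k\mathbf v)\otimes e_{\omega|k}.$$

Then

$$\langle J_\omega\mathbf v,J_\omega\mathbf v'\rangle=[\mathbf v,\mathbf v']_N.\tag{A.2}$$

Suppose the longest common prefix of $\omega$ and $\omega'$ has length $k<N$. Their unit vectors agree up to depth $k$, are siblings at depth $k+1$, and are orthogonal afterwards. Hence

$$\langle J_\omega\mathbf v,J_{\omega'}\mathbf v'\rangle=[\mathbf v,\mathbf v']_k-\frac{\mathbf v^\top K_{k+1}\mathbf v'}{B-1}.\tag{A.3}$$

**The objective.** To a node $w$ of depth $t$ attach

$$x_w=J_\omega\mathbf x_t,\qquad g_w=J_\omega\mathbf g_t,\qquad f_w=F_t,$$

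where $\omega$ extends $w$. These do not depend on the extension, since all terms with $k>t$ vanish. Add the triple $(0,0,0)$ for the minimizer. By (A.2) and (7), $c_w=C_t$ and $f_w\ge\|g_w\|^2/(2L)$.

Consider distinct nodes $w'$ and $w$ of depths $i$ and $j$. If one is a prefix of the other, then $i\ne j$, and (A.2) shows that their slack is $Q_{ij}^N>0$. Pairs involving the minimizer are handled in the same way. Otherwise, their longest common prefix has length $k<\min\{i,j\}$, and (A.3) shows that their slack is

$$Q_{ij}^k+\frac{\mathbf p_j^\top K_{k+1}\mathbf u_i}{B-1}.$$

The first term is positive and does not depend on $B$, and there are finitely many triples $(i,j,k)$. For large $B$, all these slacks are therefore positive. Lemma A.1 supplies one objective $f\in\mathcal C_{\ell,L}$, minimized at the origin, that interpolates the whole tree. Distinct nodes have distinct points, because two equal points of $f$ have zero slack.

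**The observations.** At a point $x_w$ of depth $t<N$, draw $y$ uniformly from $\{1,\dots,B\}$ and return

$$G=g_w+(A_{t+1}\boldsymbol\xi_t)\otimes e_{wy}.$$

At every other point, return the exact gradient. The noise has mean zero and squared norm $[\boldsymbol\xi_t]$. Thus (7) and (A.2) give (3), and they also give the initial condition at $x_0=x_\varnothing$.

Let $\omega$ list the letters drawn during a run. If $x_t=x_{\omega|t}$, then (5) shows that $G_t=J_\omega(\mathbf g_t+\boldsymbol\xi_t)$. By induction and linearity of $J_\omega$, we obtain $x_t=J_\omega\mathbf x_t$ for every $t$. Hence $f(x_t)=F_t$ and $\|v\|^2=[\mathbf v]$ on every sample path.

It follows that $W\ge\Psi(Z(F,K))$ for every strict point. Lemma A.2 and continuity of $\Psi$ extend this to all of $\mathcal S$, proving Theorem 1. □

### A.4 Objectives without a minimizer

Suppose $\ell<0$, $a=\beta=0$, and the loss depends only on gradient norms. Allowing objectives with an unattained infimum, normalized to zero, does not change $W$.

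The moments of such an instance satisfy every constraint that does not involve the index $*$. Apply Lemma A.2 and the tree construction without that index. For $\ell<0$, the proof of Lemma A.1 does not use the triple $(0,0,0)$, and it produces a nonnegative objective that attains its minimum. Translating its minimizer to the origin and subtracting its minimum preserves admissibility and all gradient norms.

## B CERTIFICATES AND THEIR CONSEQUENCES

### B.1 Proof of Theorem 2

If (9) holds, then $\Psi\le\tau$ on $\mathcal S$, so $W\le\tau$.

Conversely, suppose $W\le\tau$. Let $X$ be the convex cone of pairs $(F,K)$ satisfying (5) and $K_k\succeq0$. By Theorem 1, $\Psi\le\tau$ at all points of $X$ where $S_1,\dots,S_M\ge0$. Lemma A.2 gives a point of $X$ where every $S_n$ is positive. Slater's theorem then provides $\lambda_1,\dots,\lambda_M\ge0$ such that the affine function $\tau-\Psi-\sum_n\lambda_nS_n$ is nonnegative on $X$.

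The cone $X$ is the product of $\mathbb R^{N+1}$ and the semidefinite cones of the blocks allowed by (5). An affine function that is nonnegative on it has a nonnegative constant term, zero coefficients on $F$, and a positive semidefinite coefficient matrix on each block. This is (9). □

### B.2 Proof of Corollary 3

For a probability vector $\pi$, the function $\sum_t\pi_t[\mathbf g_t]^{1/2}$ is continuous and concave on $\mathcal S$. It is linear in $\pi$, which ranges over a compact simplex. Sion's minimax theorem gives

$$\min_\pi\sup_{\mathcal S}\sum_t\pi_t[\mathbf g_t]^{1/2}=\sup_{\mathcal S}\min_t[\mathbf g_t]^{1/2}.$$

Apply Theorem 1 to the losses $\sum_t\pi_t\|g_t\|$ and $\min_t\|g_t\|$. □

### B.3 Proof of Theorem 4

Define the linear functional $\Lambda=\tau(a[\mathbf x_0]+bF_0)-\Psi(Z(F,K))$. Let $T_1,T_2,\dots$ list the linear functionals $Q_{ij}^0$ for $i\ne j$ and $F_t-[\mathbf g_t]/(2L)$.

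First restrict to points satisfying (5) with $K_1=\dots=K_N=0$. If $K_0\succeq0$ and every $T_n\ge0$, factoring $K_0$ and applying Lemma A.1 produces a noiseless run. The hypothesis then gives $\Lambda\ge0$.

This restricted system is strictly feasible. For $f(x)=\nu x^2/2$ and $x_0=1$, the iterate $x_t$ is a polynomial in $\nu$ of degree exactly $t$. So $0,x_0,\dots,x_N$ are distinct for some $\nu\in(\max\{\ell,0\},L)$. By (A.1) and $\nu<L$, every $T_n$ is then positive. The argument of Appendix B.1 gives fixed $\lambda_n\ge0$ such that

$$\Lambda(F,\bar K)\ge\sum_n\lambda_nT_n(F,\bar K)\tag{B.1}$$

for all $F$ and all $\bar K=(K_0,0,\dots,0)$ satisfying (5) with $K_0\succeq0$.

Now let $(F,K)$ be the moments of a noisy run, and write $\operatorname{Var}v=\mathbb E\|v-\mathbb Ev\|^2$. The gradient is Lipschitz with constant $L'=\kappa+|\ell|$. Two independent runs give

$$\operatorname{Var}g_t=\tfrac12\mathbb E\|g_t-g_t'\|^2\le L'^2\operatorname{Var}x_t.$$

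Also, $(\operatorname{Var}x_t)^{1/2}\le\sum_{s<t}|h_{ts}|\big((\operatorname{Var}g_s)^{1/2}+\sigma\big)$. Induction yields

$$\sum_{k\ge1}\operatorname{tr}K_k=\sum_t\operatorname{Var}g_t+\sum_t\mathbb E\|\xi_t\|^2\le\Gamma_0\sigma^2,$$

where $\Gamma_0$ depends only on the rule and $L'$. Replacing $K$ by $\bar K$ therefore changes $\Lambda$ and each $T_n$ by at most a fixed multiple of $\sigma^2$. Since $T_n(F,K)\ge0$, inequality (B.1) gives $\Lambda(F,K)\ge-\Gamma\sigma^2$. □

## C THE OPTIMIZED GRADIENT METHOD UNDER NOISE

We follow the noiseless potential argument of Park et al. (2023) and keep track of the noise terms. By scaling, take $L=1$. Then $p_t=g_t$, $u_t=x_t-g_t$ and $c_t=f(x_t)-\frac12\|g_t\|^2$.

**Correlation with the latest noise.** For $t\ge1$, let $\rho_t=-\mathbb E\langle g_t,\xi_{t-1}\rangle=-\mathbf g_t^\top K_t\boldsymbol\xi_{t-1}$. By (5), $K_t\mathbf x_t=-\eta_tK_t\boldsymbol\xi_{t-1}$. Hence

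$$0\le Q_{tt}^{t-1}=\mathbf g_t^\top K_t(\mathbf x_t-\mathbf g_t)=\eta_t\rho_t-\mathbf g_t^\top K_t\mathbf g_t.$$

Cauchy–Schwarz gives $\rho_t^2\le\sigma^2\,\mathbf g_t^\top K_t\mathbf g_t\le\sigma^2\eta_t\rho_t$. Therefore

$$\rho_t\le\eta_t\sigma^2.\tag{C.1}$$

**The potential.** Recursion (10) gives

$$\theta_tu_t-(\theta_t-1)u_{t-1}=z_t-\theta_tg_t-(\theta_t-1)\xi_{t-1}\tag{C.2}$$

for $0\le t\le N$. At $t=0$, the terms with index $-1$ have coefficient zero. By (2),

$$c_t\le\langle g_t,u_t\rangle,\qquad c_t-c_{t-1}\le\langle g_t,u_t-u_{t-1}\rangle.$$

Add these with weights $\theta_t$ and $\theta_t^2-\theta_t$, and use (C.2):

$$\theta_t^2c_t-(\theta_t^2-\theta_t)c_{t-1}\le\theta_t\langle g_t,z_t-\theta_tg_t\rangle-(\theta_t^2-\theta_t)\langle g_t,\xi_{t-1}\rangle.\tag{C.3}$$

For $t<N$, unbiasedness gives

$$4\theta_t\mathbb E\langle g_t,z_t-\theta_tg_t\rangle=\mathbb E\|z_t\|^2-\mathbb E\|z_{t+1}\|^2+4\theta_t^2\mathbb E\|\xi_t\|^2.$$

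Summing the expectations of (C.3) over $t<N$ and applying (C.1), we obtain

$$4\theta_{N-1}^2\mathbb Ec_{N-1}+\mathbb E\|z_N\|^2\le R^2+4\sigma^2\Big(\theta_{N-1}^2+\sum_{t=1}^{N-1}\theta_{t-1}^2(1+\eta_t)\Big).\tag{C.4}$$

**The last step.** Put $y=z_N-(\theta_N-1)\xi_{N-1}$. Inequality (C.3) at $t=N$ gives

$$2\theta_N^2f(x_N)-4\theta_{N-1}^2c_{N-1}\le2\theta_N\langle g_N,y\rangle-\theta_N^2\|g_N\|^2\le\|y\|^2.\tag{C.5}$$

Since $\mathbb E\langle z_N,\xi_{N-1}\rangle=-2\theta_{N-1}\mathbb E\|\xi_{N-1}\|^2$,

$$\mathbb E\|y\|^2\le\mathbb E\|z_N\|^2+\big(4\theta_{N-1}(\theta_N-1)+(\theta_N-1)^2\big)\sigma^2.$$

Combine this with (C.4), (C.5) and the identity $2\theta_{N-1}+\theta_N-1=\theta_N\eta_N$. The result is the upper bound in (11).

**Equality.** Take $f(x)=x^2/2$ on $\mathbb R$, $x_0=R$, and $\xi_t=\pm\sigma$ with independent fair signs. Then $u_t=c_t=0$, so (C.3) is an equality. Since $g_t=x_t$, so is (C.1). Equation (C.2) gives $\theta_Ng_N=y$, so (C.5) is an equality too. All variance bounds are attained, which proves Theorem 5. □

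## D THE LOWER BOUND FOR THE SINGLE-RUN PROGRAM

### D.1 Reduction to one sequence of errors

By scaling, take $L=\sigma=1$. Let $e_0,\dots,e_{N-1}$ be the standard basis of $\mathbb R^N$, and set $e_{-1}=0$. We construct a nonnegative $f\in\mathcal C_{0,1}$ with $f(0)=0$ for which the run with $x_0=0$ and $\xi_t=e_t$ satisfies

$$g_t\in\operatorname{span}\{e_0,\dots,e_{t-1}\}\ \text{ for all }t,\qquad f(x_N)\ge\frac{N^2}{20000}.\tag{D.1}$$

This suffices. Set $F_t=f(x_t)$ and $K_0=0$. For $k\ge1$, let $K_k$ be the Gram matrix of the components of $x_0,g_0,\dots,g_N,\xi_0,\dots,\xi_{N-1}$ along $e_{k-1}$. Then (5) holds, and $[\cdot,\cdot]_N$ is the actual inner product. Hence (7) holds, as does (6) for $k=N$.

### D.2 The construction

Set $m_0=m_1=0$ and $m_t=\theta_t^2/40$ for $2\le t<N$. Set $r_0=0$, and for $1\le t<N$ put

$$n_t=\theta_t+\theta_{t-1}-1,\qquad r_t=m_t+n_t.$$

Define $\gamma_0=0$ and

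$$\gamma_t=\frac{r_{t-1}e_{t-2}-(r_t+\theta_{t-1})e_{t-1}}{\theta_t}\quad(1\le t<N),\qquad\gamma_N=\frac{r_{N-1}e_{N-2}}{\theta_N}.$$

Let $P$ be the convex hull of $\gamma_0,\dots,\gamma_N$, and let

$$f(x)=\max_{g\in P}\Big\{\langle g,x\rangle-\frac12\|g\|^2\Big\}.$$

This function is convex and nonnegative, with $f(0)=0$. Its gradient is the Euclidean projection onto $P$, which is 1-Lipschitz.

Run (10) with $G_t=\gamma_t+e_t$, and put $u_t=x_t-\gamma_t$. We must check that $\nabla f(x_t)=\gamma_t$ for $t<N$. This is clear for $t=0$. For $t\ge1$, it is equivalent to

$$\langle\gamma_s,u_t\rangle\le\langle\gamma_t,u_t\rangle\qquad(0\le s\le N).\tag{D.2}$$

Induction gives $z_t=2r_{t-1}e_{t-2}-2\theta_{t-1}e_{t-1}$ for $1\le t\le N$. The algebraic identity (C.2), with $\gamma_t$ in place of $g_t$, then gives

$$\theta_t^2u_t=\theta_{t-1}^2u_{t-1}+\theta_t(r_{t-1}e_{t-2}+m_te_{t-1})\qquad(1\le t<N).$$

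With $v_s=\theta_sm_s+\theta_{s+1}r_s$, it follows that

$$U_t:=\theta_t^2u_t=\sum_{s=1}^{t-1}v_se_{s-1}+\theta_tm_te_{t-1}.$$

The sequences $r_s$ and $v_s$ are nonnegative and nondecreasing. Consequently:

- For $s=0$ or $s\ge t+2$, we have $\langle\gamma_s,U_t\rangle=0$.
- For $1\le s<t$, we have $\theta_s\langle\gamma_s,U_t\rangle=r_{s-1}v_{s-1}-(r_s+\theta_{s-1})v_s\le0$.
- For $s=t+1$, we have $\langle\gamma_s,U_t\rangle=r_tm_t\theta_t/\theta_{t+1}\le r_tm_t$.
- For $s=t$, we have $\langle\gamma_t,U_t\rangle=r_{t-1}v_{t-1}/\theta_t-(r_t+\theta_{t-1})m_t$.

So (D.2) follows once $\langle\gamma_t,U_t\rangle\ge r_tm_t$, that is,

$$(2r_t+\theta_{t-1})m_t\le r_{t-1}\Big(r_{t-1}+\frac{\theta_{t-1}}{\theta_t}m_{t-1}\Big).\tag{D.3}$$

### D.3 Verification and the final error

Write $\theta=\theta_t$ and $m=m_t$. The left side of (D.3) is at most $2m^2+5\theta m$. For $t=1$, both sides of (D.3) vanish. For $t=2$, we have $\theta<2.2$, so the left side is below $2$, while the right side is $\theta_1^2>2$.

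For $t\ge3$, we have $\theta>2$ and

$$m_{t-1}=\Big(1-\frac1\theta\Big)m,\qquad\frac{\theta_{t-1}}\theta\ge1-\frac1\theta,\qquad n_{t-1}\ge2\theta-4,\qquad n_{t-1}^2\ge\theta_{t-1}^2\ge20m.$$

The right side of (D.3) is therefore at least

$$\begin{aligned}\Big(2-\frac1\theta\Big)m_{t-1}^2+\Big(3-\frac1\theta\Big)m_{t-1}n_{t-1}+n_{t-1}^2&\ge\Big(2-\frac5\theta\Big)m^2+(6\theta-20)m+20m\\&=2m^2+\frac{47}8\theta m.\end{aligned}$$

This proves (D.3), and hence the first part of (D.1).

Finally, $\theta_Nx_N=(\theta_N-1)(u_{N-1}-e_{N-1})+z_N$. The coordinate of $x_N$ along $e_{N-2}$ is thus at least $2r_{N-1}/\theta_N$. Using $r_{N-1}\ge\theta_{N-1}^2/40$, $\theta_N\le2\theta_{N-1}$ and $\theta_{N-1}\ge N/2$, we obtain

$$f(x_N)\ge\langle\gamma_N,x_N\rangle-\frac12\|\gamma_N\|^2\ge\frac32\Big(\frac{r_{N-1}}{\theta_N}\Big)^2\ge\frac32\Big(\frac N{160}\Big)^2\ge\frac{N^2}{20000}.$$

This completes (D.1). Comparison with (11) proves Theorem 6. □
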